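# Equalizing Ordinary Smooth Errors: The Price of Error Augmentation for Sparse Functional Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

When two samples of curves carry different measurement errors, noise can be added until the errors agree, so that a permutation test applies. Zhu and Wang proposed this device for testing marginal homogeneity. We determine how far it can be improved when the error laws are known and ordinary smooth, with characteristic functions that have regular expansions $\phi_a(u)\sim c_au^{-\beta_a}$, where $\beta_1\le\beta_2$ and $\beta_2>3/4$. For sparse designs with a common time density and Sobolev alternatives, we find the minimax separation rate over all subject-by-subject transformations that equalize the samples. Equalization raises the degree of ill-posedness from $\beta_2$ to

$$\max\Big\{\beta_2,\ \frac{\beta_1+\beta_2}{2}+\min\Big(\frac{|\arg(c_2/c_1)|}{\pi},\frac12\Big)\Big\},$$

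with an additional, sharp logarithmic loss in one boundary case. The cost thus depends on the phases of the characteristic functions, which do not affect the unrestricted rate. The optimal rate is attained by a permutation test with finite-sample validity, after adding noise whose law is drawn at random and recorded.

KEY WORDS: Deconvolution; Energy distance; Error augmentation; Minimax lower bound; Permutation test; Sparse functional data.

## 1. Introduction

The effect of a known measurement error on nonparametric inference is well understood. If its characteristic function decays like $|u|^{-\beta}$, then $\beta$ determines the optimal rates for density estimation (Fan 1991) and goodness-of-fit testing (Butucea 2007; see also Holzmann et al. 2007). For two samples, Pommeret (2011) compares distributions under different contaminations through their moments, and Farahi and Vashistha (2026) correct the maximum mean discrepancy using an audit sample. All of these methods remove the effect of the noise from a statistic.

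Zhu and Wang (2022) took the opposite route. For random functions $X$ and $Y$ on $[0,1]$, observed at a few random times per subject, they test

$$H_0:\ X(t)=^dY(t)\ \text{ for almost all }t\in[0,1].$$

Their criterion is a marginal version of the energy distance of Székely and Rizzo (2004), which can be written as

$$\mathrm{MED}(X,Y)=2\int_0^1\!\!\int_{\mathbb R}\Delta(t,x)^2\,dx\,dt,\qquad \Delta(t,x)=P\{X(t)\le x\}-P\{Y(t)\le x\}.$$

Critical values are obtained by permutation, which requires the errors $e_1$ and $e_2$ of the two samples to have the same law. For Gaussian errors, and for certain families closed under convolution, they add noise to the less noisy sample. This *error augmentation* is related to the simulation step of Cook and Stefanski (1994). Their numerical results suggest that it loses little efficiency.

Augmentation is possible for any two known error laws: add a copy of $e_2$ to the first sample and a copy of $e_1$ to the second. However, this turns errors of orders $\beta_1$ and $\beta_2$ into an error of order $\beta_1+\beta_2$. One might hope that a better choice always gives order $\max(\beta_1,\beta_2)$. To settle this, we allow arbitrary transformations of each subject's record of times and noisy values.

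**Definition of an Equalizer.** An equalizer is a pair of Markov kernels $K_1,K_2$ from records to a common Polish space such that

$$E\,K_1(A\mid \mathbf t,\mathbf x+\mathbf e_1)=E\,K_2(A\mid \mathbf t,\mathbf x+\mathbf e_2) \tag{1}$$

for every Borel set $A$, every vector $\mathbf t$ of distinct times and every vector $\mathbf x$ of true values. Here $\mathbf e_a$ has i.i.d. coordinates distributed as $e_a$. The kernel $K_a$ is applied independently to each record of sample $a$.

Condition (1) says exactly that, given the times, the transformed records have the same law whenever $X=^dY$. In the language of Blackwell (1953), an equalizer is a common garbling of the two error channels. It may be nonlinear, may combine the measurements of a subject, and may depend on the sample size.

We show that the hope above can fail for every equalizer. To see why, let $e_1$ be standard exponential, let $e_2=^d-e_1$, and take one measurement per subject. The two characteristic functions have the same modulus. Fix the time and the set $A$, and let $p(x)$ be the common value in (1). Differentiating the two sides gives $p'\le p$ and $p'\ge -p$, so that

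$$p(x)\le e^{|x-x'|}p(x').$$

Hence every equalizer makes the data locally private, in the metric sense of Chatzikokolakis et al. (2013). Lam-Weil et al. (2022) showed that non-interactive local privacy changes the $L^2$ rate for testing a density of smoothness $s$ from $n^{-2s/(4s+1)}$ to $n^{-2s/(4s+3)}$. This is the same change as an error of order $1/2$ would cause.

Our main theorem gives the loss for a general class of ordinary smooth errors. It can be any number between $0$ and $1/2$, and it is governed by the angle between the two characteristic functions at infinity. The new ingredients are a sharp Fourier inequality for the solutions of (1) and a construction of noise laws that attain it. To pass from the inequality to a testing bound, we use Ingster's mixture method (Ingster and Suslina 2003), with priors adapted to the channel as in Acharya et al. (2020) and Lam-Weil et al. (2022). We know of no earlier minimax analysis of error augmentation.

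Section 2 states the results and describes the test. Section 3 gives examples and Section 4 concludes. All proofs are in Section 5.

## 2. Testing Marginal Homogeneity after Equalization

Let $\{X_i\}_{i=1}^n$ and $\{Y_i\}_{i=n+1}^{2n}$ be i.i.d. copies of measurable processes $X$ and $Y$. For $j=1,\dots,N_i$, we observe $T_{ij}$ and

$$\tilde z_{ij}=\begin{cases}X_i(T_{ij})+e_{ij},& i\le n,\\ Y_i(T_{ij})+e_{ij},& i>n.\end{cases}$$

The errors in sample $a\in\{1,2\}$ have a known law $\mu_a$ with characteristic function $\phi_a$.

**Assumption 1.**

- A.1 The $N_i$ are i.i.d. with values in $\{1,\dots,N\}$, where $N$ is fixed.
- A.2 The $T_{ij}$ are i.i.d. with a density $g$ on $[0,1]$. The density may be unknown, but lies between two known positive constants.
- A.3 The curves, the $N_i$, the times and the errors are mutually independent.

**Assumption 2.**

- B.1 Each $\phi_a$ is infinitely differentiable and has no real zero.
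- B.2 There are $0<\beta_1\le\beta_2$ with $\beta_2>3/4$, and nonzero complex numbers $c_1,c_2$, such that for all $l\ge0$ and $u\ge1$,
$$\Big|\frac{d^l}{du^l}\big\{\phi_a(u)-c_au^{-\beta_a}\big\}\Big|\le C_l\,u^{-\beta_a-1-l}.$$

**Remark 1.** Condition B.1 and the expansion in B.2 hold for exponential, chi-square, gamma and Laplace errors. They are preserved by scaling, reflection and convolution. A known shift can be subtracted from the data, so the centered versions of these laws are also covered. Gaussian errors are not covered.

Let $b_0=1$ and $b_k(t)=\sqrt2\cos(\pi kt)$, and write $\Delta_k(u)=\iint b_k(t)e^{iux}\Delta(t,x)\,dx\,dt$.

**Assumption 3.** Fix $L\ge2$ and $r,s>0$ with $3/s+1/r<2$. The pair $(X,Y)$ belongs to the class $\mathcal P$ defined by the following conditions.

- C.1 For every $t$, the variables $X(t)$ and $Y(t)$ have densities and second moments bounded by $L$.
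- C.2 $\sum_{k\ge0}\int(k^{2r}+|u|^{2s})|\Delta_k(u)|^2du\le L$.

**Remark 2.** Condition C.2 gives $\Delta$ smoothness $r$ in time and $s$ in the response. The inequality $3/s+1/r<2$ is the Sobolev condition for $\partial_x\Delta$ to be bounded. As in Zhu and Wang (2022), only the marginal laws are restricted.

### 2.1 Separation Rates

Fix $\alpha\in(0,1/2)$. A test *separates at distance* $\rho$ if, over $\mathcal P$, it rejects with probability at most $\alpha$ under $H_0$ and at least $1-\alpha$ when $\mathrm{MED}\ge\rho$. Let $\rho_n^{\rm raw}$ be the infimum of such $\rho$ over all tests. Let $\rho_n^{\rm eq}$ be the infimum over all equalizers and all tests based on the two transformed samples. These need not be permutation tests.

Define

$$\gamma=\beta_2-\beta_1,\qquad \theta=|\arg(c_2/c_1)|\in[0,\pi],\qquad \delta=\Big\{\min\Big(\frac\theta\pi,\frac12\Big)-\frac\gamma2\Big\}_+,$$

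and

$$\rho(n,\beta)=n^{-4s/(4s+s/r+4\beta-3)}.$$

We call $\gamma=1$, $\theta>\pi/2$ the *boundary case*.

**Theorem 1.** *Under Assumptions 1–3, as $n\to\infty$, we have $\rho_n^{\rm raw}\asymp\rho(n,\beta_2)$ and*

$$\rho_n^{\rm eq}\asymp\begin{cases}\rho(n/\log n,\ \beta_2)&\text{in the boundary case},\\ \rho(n,\ \beta_2+\delta)&\text{otherwise.}\end{cases}$$

The rate for $\rho_n^{\rm raw}$ is the expected analogue of the rate in Butucea (2007) and serves as a benchmark. Comparing the two rates gives a complete classification.

**Corollary 1.** *Under Assumptions 1–3, equalization is possible without loss of rate if and only if $\gamma>1$ or $\theta\le\pi\gamma/2$. The loss is a power of $\log n$ in the boundary case and a power of $n$ in all remaining cases.*

### 2.2 An Optimal Augmentation and Its Permutation Test

For $U\ge3$, put $\Lambda(U)=\log U$ in the boundary case and $\Lambda(U)=U^{2\delta}$ otherwise. Then $1\le\Lambda(U)\le U$. Fourier transforms are written $\hat\eta(u)=\int e^{iux}\eta(dx)$.

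**Theorem 2.** *Under Assumption 2, for every $U\ge3$ there are probability laws $\eta_1^\omega,\eta_2^\omega$, indexed by a random label $\omega$, such that $\mu_1*\eta_1^\omega=\mu_2*\eta_2^\omega$ for every $\omega$ and*

$$E|\hat\eta_2^\omega(u)|^2\ge c\quad(|u|\le1),\qquad E|\hat\eta_2^\omega(u)|^2\ge c/\Lambda(U)\quad(|u|\le U).$$

*Their second moments are at most $C$. The positive constants $c$ and $C$ depend only on $\mu_1$ and $\mu_2$.*

For $\kappa\in\{0,1,2\}$, let $U_\kappa$ be the smallest integer $U\ge3$ with

$$U^{4s+s/r+4\beta_2-3}\,\Lambda(U)^\kappa\ge n^2. \tag{2}$$

In this notation, Theorem 1 says that $\rho_n^{\rm raw}\asymp U_0^{-2s}$ and $\rho_n^{\rm eq}\asymp U_2^{-2s}$.

To define the test, take $U=U_2$ and $J=\lfloor U^{s/r}\rfloor$. For each subject $i$ of sample $a$, draw an independent label $\omega_i$. Add independent noise with law $\eta_a^{\omega_i}$ to $\tilde z_{i1}$, and call the result $\breve z_i$. Reporting $(T_{i1},\omega_i,\breve z_i)$ is an equalizer.

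Put $\phi^\omega=\phi_2\hat\eta_2^\omega$ and $\Psi=E|\phi^\omega|^2$, and define

$$V_i(k,u)=\frac{b_k(T_{i1})}{u}\Big\{\frac{e^{iu\breve z_i}\,\overline{\phi^{\omega_i}(u)}}{\Psi(u)}-\mathbb I_{\{|u|\le1\}}\Big\},\qquad 0\le k\le J,\quad 0<|u|\le U. \tag{3}$$

We use the inner product $\langle V,V'\rangle=\mathrm{Re}\sum_k\int V\overline{V'}\,du$. With $D_i=V_i-V_{n+i}$ and $\varsigma\in\{-1,1\}^n$, let

$$Q(\varsigma)=\frac1{n(n-1)}\sum_{i\ne i'}\varsigma_i\varsigma_{i'}\langle D_i,D_{i'}\rangle .$$

Changing the sign $\varsigma_i$ exchanges subjects $i$ and $n+i$. For independent uniform sign vectors $\varsigma^1,\dots,\varsigma^{S-1}$, the permutation $p$-value is

$$\breve p=\frac1S\Big\{1+\sum_{l=1}^{S-1}\mathbb I_{\{Q(\varsigma^l)\ge Q(\mathbf 1)\}}\Big\}.$$

**Theorem 3.** *Let Assumptions 1 and 2 hold, and fix $S\ge1/\alpha$ and the parameters of $\mathcal P$. For every $n\ge2$, we have $P(\breve p\le\alpha)\le\alpha$ under $H_0$. There is a constant $C$ such that $P(\breve p\le\alpha)\ge1-\alpha$ whenever $(X,Y)\in\mathcal P$ and $\mathrm{MED}(X,Y)\ge CU_2^{-2s}$.*

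**Remark 3.** The test uses one measurement per subject. This keeps it valid when $X$ and $Y$ have equal marginals but different dependence over time. By Theorem 1, the other measurements can improve only the constant.

### 2.3 Randomly Selected Equalizers

The least favorable alternatives for $\rho_n^{\rm eq}$ depend on the equalizer. One could try to avoid them by drawing a single equalizer at random, independently of the two samples, and using it for all subjects. Let $\rho_n^{\rm rand}$ be the resulting separation rate, when the test is told which equalizer was drawn.

**Theorem 4.** *Under Assumptions 1–3, for all large $n$,*

$$\rho_n^{\rm rand}\ge c\,U_1^{-2s}\ge c'\rho(n,\beta_2+\delta/2).$$

Thus a polynomial loss remains whenever $\delta>0$. We do not claim that the exponent in Theorem 4 is sharp.

## 3. Examples

A gamma law with shape $m$ and unit scale has characteristic function $(1-iu)^{-m}\sim e^{i\pi m/2}u^{-m}$. A Laplace law has order $2$ and phase $0$. The table gives the rates of Theorem 1 for $r=s=3$. They do not depend on the scales of the errors.

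| $e_1$ | $e_2$ | $\gamma$ | $\theta$ | $\delta$ | $\rho_n^{\rm raw}$ | $\rho_n^{\rm eq}$ |
|---|---|---|---|---|---|---|
| exponential | Laplace | $1$ | $\pi/2$ | $0$ | $n^{-2/3}$ | $n^{-2/3}$ |
| difference of two independent $\chi^2_1$ | $\chi_4^2$ | $1$ | $\pi$ | $0$ | $n^{-2/3}$ | $(n/\log n)^{-2/3}$ |
| $\chi_3^2$ | Laplace | $1/2$ | $3\pi/4$ | $1/4$ | $n^{-2/3}$ | $n^{-12/19}$ |
| $\chi_4^2$ | Laplace | $0$ | $\pi$ | $1/2$ | $n^{-2/3}$ | $n^{-3/5}$ |
| exponential | reflected exponential | $0$ | $\pi$ | $1/2$ | $n^{-6/7}$ | $n^{-3/4}$ |

**Example 1.** For two gamma laws, $\theta\le\pi\gamma/2$, so there is no loss of rate. This supports the optimism of Zhu and Wang (2022) about augmentation within one family.

**Example 2.** Let $e_1$ be standard exponential. Let $e_2=G-G'$, where $G$ and $G'$ are independent unit-scale gamma variables with shapes $1-m$ and $m$, for $0<m<1$. Then $|\phi_1|=|\phi_2|$ everywhere, and the errors have equal variances. Nevertheless $\theta=\pi m$ and $\delta=\min(m,1/2)$. Every loss in $(0,1/2]$ therefore occurs for errors whose characteristic functions have identical moduli.

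## 4. Conclusion

Under our assumptions, the best error augmentation raises the degree of ill-posedness by at most one half. The exact increase is determined by the orders and limiting phases of the two characteristic functions. Nonlinear processing of entire records gives no better rate than labeled additive noise.

The results concern known ordinary smooth errors, a common time density and a bounded number of measurements per subject. The optimal test uses $r$ and $s$. The lower bounds use curves that are smooth, but not uniformly so in $n$, and they do not cover equalizers fitted to the samples being tested.

## 5. Technical Details

The constants $c,C>0$ may change from line to line. They do not depend on $n$, $U$, the equalizer or the pair in $\mathcal P$. Reflecting all responses conjugates $c_1$ and $c_2$, so we may assume that $c_2/c_1=c_*e^{i\theta}$ with $c_*>0$.

### 5.1 Preliminaries

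Let $\langle u\rangle=(1+u^2)^{1/2}$ and $w(x)=(2/\pi)\langle x\rangle^{-4}$. This density has variance one, and $\hat w(u)=(1+|u|)e^{-|u|}>0$. Peetre's inequality $\langle x+y\rangle^m\le C_m\langle x\rangle^m\langle y\rangle^{|m|}$ gives

$$\mu_a*w\ge cw. \tag{4}$$

Write $q\in\mathcal S^m$ if $q$ is smooth and $|q^{(l)}(u)|\le C_l\langle u\rangle^{m-l}$ for all $l\ge0$. Let $\mathcal M_q$ be the operator that multiplies Fourier transforms by $q$. It preserves the Schwartz class. By Assumption 2, $\phi_a\in\mathcal S^{-\beta_a}$, $1/\phi_a\in\mathcal S^{\beta_a}$, and

$$R:=\phi_2/\phi_1\in\mathcal S^{-\gamma},\qquad R(u)=c_*e^{i\theta}u^{-\gamma}+O(u^{-\gamma-1})\quad(u\ge1). \tag{5}$$

This expansion may be differentiated any number of times.

**Lemma 1.** *Let $q\in\mathcal S^m$.*

*(i) If $m<-1$, then $q$ is the Fourier transform of a function bounded in modulus by $Cw$.*

*(ii) For every Schwartz function $\chi$, uniformly in $u$ and $x$,*

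$$\mathcal M_q(\chi e^{iu\cdot})(x)=e^{iux}\big\{q(-u)\chi(x)+O(\langle u\rangle^{m-1}w(x))\big\}.$$

*Proof.* If a function and its first four derivatives have $L^1$ norms at most $A$, its inverse Fourier transform is bounded by $CAw$. This gives (i). The remainder in (ii) is the inverse transform of $v\mapsto\{q(v-u)-q(-u)\}\hat\chi(v)$. For this function, the mean value theorem and Peetre's inequality allow $A=C\langle u\rangle^{m-1}$. ∎

### 5.2 A Fourier Inequality for Equalizers

The transform of a positive measure must decay if its phase settles at a nonzero angle. The next lemma quantifies this. It is related to classical bounds for analytic functions with values in a sector (Zygmund 1959, Chapter VII).

**Lemma 2.** *Let $\sigma$ be a positive measure with mass at most $C_0$, and let $0<\vartheta\le\pi$. Suppose that a measurable function $0\le W\le C_0$ satisfies*

$$|\hat\sigma(u)-e^{i\vartheta}W(u)|\le C_0\{u^{-1/2}W(u)+u^{-3/2}\},\qquad u\ge1. \tag{6}$$

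*(i) If $\vartheta>\pi/2$, then $\int_1^\infty W\le C$.*

*(ii) If $\vartheta\le\pi/2$, then $\int_U^{2U}W\le CU^{1-2\vartheta/\pi}$ for $U\ge2$.*

*The constant $C$ depends only on $C_0$ and $\vartheta$.*

*Proof.* (i) For every $y>0$,

$$\int_0^\infty e^{-yu}\,\mathrm{Re}\,\hat\sigma(u)\,du=\int\frac{y}{y^2+x^2}\,\sigma(dx)\ge0 .$$

By (6), $\mathrm{Re}\,\hat\sigma(u)\le-\frac12|\cos\vartheta|W(u)+C_0u^{-3/2}$ for $u\ge u_0(C_0,\vartheta)$. Hence $\int_1^\infty e^{-yu}W(u)\,du\le C$. Let $y\downarrow0$.

(ii) For $m\ge0$, let $\sigma_m$ be the convolution of $\sigma$ with the gamma law of shape $m$, where $\sigma_0=\sigma$. Its transform is $\hat\sigma(u)(1-iu)^{-m}$. It therefore satisfies (6) with angle $\vartheta+\pi m/2$, amplitude $u^{-m}W(u)$ and a larger constant.

Take $m=1-2\vartheta/\pi$. The measure $\sigma_{m+1/2}$ has angle $3\pi/4$, so (i) gives $\int_1^\infty u^{-m-1/2}W(u)\,du\le C$. Inequality (6) for $\sigma_m$ then yields

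$$\int_1^\infty|\hat\sigma_m(u)-iu^{-m}W(u)|\,du\le C. \tag{7}$$

In particular, $\|\mathrm{Re}\,\hat\sigma_m\|_{L^1(\mathbb R)}\le C$, so the symmetrization of $\sigma_m$ has a density bounded by $C$. By positivity, $\sigma_m$ has a density bounded by $2C$.

Choose a smooth $\zeta\ge\mathbb I_{[1,2]}$ supported in $(1/2,3)$. Then

$$\Big|\int\hat\sigma_m(u)\zeta(u/U)\,du\Big|=\Big|\int U\hat\zeta(Ux)\,\sigma_m(dx)\Big|\le C\|\hat\zeta\|_{L^1}.$$

Together with (7), this gives $\int_U^{2U}u^{-m}W(u)\,du\le C$. ∎

**Lemma 3.** *Let $k_1,k_2\ge0$ be bounded and measurable, with $Ek_1(x+e_1)=Ek_2(x+e_2)=p(x)$ for all $x$. For every real $\chi\in C_c^\infty(\mathbb R)$ and every integer $U\ge3$,*

$$\sum_{U<l\le2U}\Big|\int p(x)\chi(x)e^{2\pi ilx}dx\Big|^2\le C\,\frac{U^{1-2\beta_2}}{\Lambda(U)}\Big(\int pw\Big)^2,$$

*where $C$ depends only on $\chi,\mu_1,\mu_2$.*

*Proof.* The claim is trivial if $\int pw=0$, so normalize $\int pw=1$. For every integrable $h$,

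$$\int ph=\int k_1(\mu_1*h)=\int k_2(\mu_2*h). \tag{8}$$

Taking $h=w$ and using (4) gives $\int k_aw\le C$.

Suppose first that $\chi\ge0$. Let $P$ and $A_a$ be the Fourier transforms of $p\chi$ and $k_a\chi$, so that $|A_a|\le C$. Apply (8) and Lemma 1(ii), first with $h=\chi e^{iu\cdot}$ and then with $h=\mathcal M_{1/\phi_1}(\chi e^{iu\cdot})$. For $u\ge1$, we obtain

$$P(u)=\overline{\phi_2(u)}A_2(u)+O(u^{-\beta_2-1}),\qquad A_1(u)=\overline{R(u)}A_2(u)+O(u^{-\gamma-1}). \tag{9}$$

We claim that, for all real $U\ge3$,

$$\int_U^{2U}|A_2|^2\le CU/\Lambda(U). \tag{10}$$

This is immediate when $\Lambda\equiv1$. Otherwise $\theta>0$. The product $\overline{A_1}A_2$ is the transform of a positive measure with mass at most $C$. By (5) and (9),

$$\overline{A_1}A_2=e^{i\theta}W+O(u^{-\gamma-1}|A_2|),\qquad W:=c_*u^{-\gamma}|A_2|^2 .$$

Since $u^{-1}|A_2|\le u^{-1/2}|A_2|^2+u^{-3/2}$, condition (6) holds. Lemma 2 gives

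$$\int_U^{2U}|A_2|^2\le CU^{\gamma+1-\min(2\theta/\pi,\,1)},$$

which is (10) when $\delta>0$.

In the boundary case, Lemma 2(i) gives $\int_1^\infty u^{-1}|A_2|^2du\le C$. The function

$$I(y)=\frac1y\int|A_2(u)|^2e^{-u^2/y^2}du=\sqrt\pi\iint e^{-y^2(x-x')^2/4}(k_2\chi)(x)(k_2\chi)(x')\,dx\,dx'$$

is nonincreasing in $y>0$. Therefore

$$I(U)\log U\le\int_1^UI(y)\frac{dy}y\le\int|A_2(u)|^2\min(1,|u|^{-1})\,du\le C,$$

and (10) follows in this case too.

By (9) and (10), $\int_U^{2U}|P|^2\le CU^{1-2\beta_2}/\Lambda(U)$. Every real function in $C_c^\infty$ is a difference of two nonnegative ones, so this bound holds for every $\chi$. Applying it to $x\chi(x)$ gives the same bound for $P'$. To finish, sum the elementary inequality

$$|P(2\pi l)|^2\le2\int_{2\pi l}^{2\pi l+1}(|P|^2+|P'|^2)$$

over $U<l\le2U$. ∎

### 5.3 Proof of the Lower Bounds in Theorems 1 and 4

We treat raw data ($\kappa=0$), a random equalizer ($\kappa=1$) and a fixed equalizer ($\kappa=2$) together. Put $U=U_\kappa$, $J=\lfloor U^{s/r}\rfloor$ and $d=JU$. The two sides of (2) are then of the same order.

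**Step 1: the marginal laws.** Fix a real $\chi\in C_c^\infty$ that equals one on $[0,1]$. For $\xi\in\mathbb R^d$, let

$$\psi_l(x)=\frac{d}{dx}\Big\{\chi(x)\frac{\sin(2\pi lx)}{2\pi l}\Big\},\qquad h_\xi(t,x)=\sum_{k=1}^J\sum_{U<l\le2U}\xi_{kl}b_k(t)\psi_l(x).$$

Give $X(t)$ the density $w$ and $Y(t)$ the density $w+h_\xi(t,\cdot)$. The null is $\xi=0$. The alternatives have $|\xi|^2=\varepsilon U^{2-2s}$ for a small constant $\varepsilon$.

The perturbation integrates to zero in $x$. Since $3/s+1/r<2$,

$$\sup|h_\xi/w|\le C|\xi|\sqrt d\le CU^{3/2-s+s/(2r)}\to0 .$$

Thus $w+h_\xi$ is a positive density satisfying C.1 for large $n$. By Leibniz's rule and Parseval's identity, $\|\partial_x^j\Delta\|_{L^2}^2\le C_jU^{2j-2}|\xi|^2$ for integers $j\ge0$. Interpolation and $J^{2r}\le U^{2s}$ bound the sum in C.2 by $C\varepsilon$, which is at most $L$ for small $\varepsilon$. Integrating only over $x\in[0,1]$ gives

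$$\mathrm{MED}\ge|\xi|^2/(4\pi U)^2=c\,\varepsilon U^{-2s}. \tag{11}$$

**Step 2: the processes.** Let $G$ be a centered stationary Gaussian process with covariance $e^{-t^2}$. Let $F_{\xi,t}$ be the distribution function of $w+h_\xi(t,\cdot)$, and let $\Phi$ be the standard normal distribution function. Set

$$Y(t)=F_{\xi,t}^{-1}\big(\Phi(G(Mt))\big),$$

and define $X$ in the same way with $\xi=0$.

As $M\to\infty$, the values of $G(M\cdot)$ at distinct fixed times converge in total variation to independent normals. By dominated convergence, we can choose $M=M_n$ so that the law of the data is within $1/n$ of the law under which all true values are independent given the times. This choice is uniform in $\xi$. We work with the independent version from now on. The first sample has the same law for every $\xi$ and can be ignored.

**Step 3: linearization.** Let $P_\xi$ be the law of one record $(T_j,\tilde z_j)_j$ from the second sample, and put $f=\mu_2*w$. Then

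$$\frac{dP_\xi}{dP_0}=\prod_j(1+H_j),\qquad H_j=\frac{\{\mu_2*h_\xi(T_j,\cdot)\}(\tilde z_j)}{f(\tilde z_j)},\qquad |H_j|\le\sup|h_\xi/w|.$$

Under $P_0$, given the length of the record, the $H_j$ are i.i.d. with mean zero. Lemma 1(ii) gives

$$(\mu_2*\psi_l)(x)=\chi(x)\,\mathrm{Re}\{\phi_2(-2\pi l)e^{2\pi ilx}\}+O(U^{-\beta_2-1}w(x)).$$

Use (4), orthogonality for the leading terms, and Cauchy–Schwarz for the remainders. For every $\xi\in\mathbb R^d$, this gives

$$E_0H_j^2\le CU^{-2\beta_2}|\xi|^2. \tag{12}$$

Let $P'_\xi$ have density $1+\sum_jH_j$ with respect to $P_0$. For our alternatives, this density is at least $1/2$ when $n$ is large. Products of the $H_j$ over distinct index sets are orthogonal, so

$$\chi^2(P_\xi\,\|\,P'_\xi)\le2E_0\Big\{\prod_j(1+H_j)-1-\sum_jH_j\Big\}^2\le CU^{4-4s-4\beta_2}.$$

By (2) and $\Lambda(U)\le U$, we have $n\le CU^{2s+s/(2r)+2\beta_2-1/2}$. Assumption 3 implies $2s-s/(2r)>3$. Hence

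$$n\,\chi^2(P_\xi\,\|\,P_\xi')\le CU^{7/2-2s+s/(2r)-2\beta_2}\le C/U\to0 .$$

We may therefore replace $P_\xi^{\otimes n}$ by $(P_\xi')^{\otimes n}$, at a total variation cost of $o(1)$ uniformly in $\xi$. Transforming the records cannot increase this cost.

**Step 4: information in one output.** Let $Z$ be the record itself if $\kappa=0$, and its output under $K_2$ otherwise. When $\kappa=1$, we condition on the equalizer. We also reveal the times $\mathbf T$, which can only help the test.

Write $y_j$ for the true values. Under $P'_\xi$, the likelihood ratio of $(\mathbf T,Z)$ is $1+\xi^\top\Xi$, where

$$\Xi_{kl}=\sum_jb_k(T_j)\,E_0\Big[\frac{\psi_l(y_j)}{w(y_j)}\,\Big|\,\mathbf T,Z\Big].$$

Let $\Sigma=E_0\Xi\Xi^\top$. Jensen's inequality and (12) give

$$\|\Sigma\|_{\rm op}\le CU^{-2\beta_2}. \tag{13}$$

We show that every equalizer also satisfies

$$\mathrm{tr}\,\Sigma\le C\,d\,U^{-2\beta_2}/\Lambda(U). \tag{14}$$

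Fix $\mathbf T=\mathbf t$, a coordinate $j$ and an output event $A$. Let $k_a(z)$ be the probability of $A$ under $K_a$ when the $j$th measurement equals $z$ and the other measurements are i.i.d. with law $\mu_a*w$. By (1), the functions $k_1,k_2$ satisfy the hypothesis of Lemma 3, with a common function $p_A$. Moreover,

$$P_0(Z\in A\mid\mathbf t)=\int p_Aw,\qquad E_0\Big[\mathbb I_{\{Z\in A\}}\frac{\psi_l(y_j)}{w(y_j)}\,\Big|\,\mathbf t\Big]=\int p_A\psi_l .$$

Apply Lemma 3 to $\chi$ and $\chi'$. For any finite partition of the output space, omitting null cells,

$$\sum_l\sum_A\frac{(\int p_A\psi_l)^2}{\int p_Aw}\le C\frac{U^{1-2\beta_2}}{\Lambda(U)}\sum_A\int p_Aw=C\frac{U^{1-2\beta_2}}{\Lambda(U)}.$$

The left side is the sum over $l$ of the second moments of the conditional expectations of $\psi_l(y_j)/w(y_j)$ given the partition. Take increasing finite partitions that generate the Borel sets. By martingale convergence, the same bound holds for the conditional expectations given $Z$. Since $\sum_{k=1}^Jb_k^2\le2J$ and there are at most $N$ coordinates, (14) follows.

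**Step 5: the mixture.** For $\kappa\in\{0,1\}$, let $O$ be the identity matrix and put $d'=d$. For $\kappa=2$, let the columns of $O$ be orthonormal eigenvectors for the $d'=\lceil d/2\rceil$ smallest eigenvalues of $\Sigma$. These eigenvalues are at most $2\,\mathrm{tr}\,\Sigma/d$. With $\Sigma_O=O^\top\Sigma O$, inequalities (13) and (14) give, in all three cases,

$$\mathrm{tr}\,\Sigma_O^2\le C\,d\,U^{-4\beta_2}\Lambda(U)^{-\kappa}.$$

For $\kappa=1$ we used $\mathrm{tr}\,\Sigma^2\le\|\Sigma\|_{\rm op}\mathrm{tr}\,\Sigma$.

Draw $\xi=\tau O\varsigma$, where $\varsigma$ is uniform on $\{-1,1\}^{d'}$ and $\tau^2=\varepsilon U^{2-2s}/d'$. By (2), $n^2\tau^4\,\mathrm{tr}\,\Sigma_O^2\le C\varepsilon^2$. Let $\varsigma'$ be an independent copy of $\varsigma$. For small $\varepsilon$, the second moment of the mixture likelihood ratio is

$$E(1+\tau^2\varsigma^\top\Sigma_O\varsigma')^n\le E\exp(n\tau^2\varsigma^\top\Sigma_O\varsigma')\le\det(I-n^2\tau^4\Sigma_O^2)^{-1/2}\le e^{C\varepsilon^2}.$$

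In the first inequality, the base is nonnegative because it is an inner product of likelihood ratios. In the second, each sign vector is replaced by a standard Gaussian vector, using $\cosh x\le e^{x^2/2}$.

The null and the mixture are thus at total variation distance at most $C\varepsilon+o(1)$. For $\kappa=1$, the prior does not depend on the equalizer, so the bound survives averaging over the equalizer. For small $\varepsilon$ and large $n$, the distance is below $1-2\alpha$. By (11), no test separates at distance $c\,\varepsilon U_\kappa^{-2s}$. ∎

### 5.4 Proof of Theorem 2

Write $\Lambda=\Lambda(U)$. We construct real signed measures $\nu_1,\nu_2$, possibly random, such that

$$\hat\nu_1=R\hat\nu_2,\qquad \nu_a(dx)\ge-Cw(x)\,dx,\qquad\int(1+x^2)\,|\nu_a|(dx)\le C, \tag{15}$$

and

$$E|\hat\nu_2(u)|^2\ge c/\Lambda\qquad(u_0\le|u|\le U), \tag{16}$$

where $u_0$ does not depend on $U$.

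To see that this suffices, let $B$ be an independent fair bit and let $\varepsilon$ be a small constant. Put

$$\eta_1^\omega=\frac{\mu_2*w+\varepsilon B\nu_1}{1+\varepsilon B\hat\nu_2(0)},\qquad \eta_2^\omega=\frac{\mu_1*w+\varepsilon B\nu_2}{1+\varepsilon B\hat\nu_2(0)}.$$

The label $\omega$ consists of $B$ and the randomness in $(\nu_1,\nu_2)$. By (4), (15) and $R(0)=1$, these are probability laws with bounded second moments, and $\phi_1\hat\eta_1^\omega=\phi_2\hat\eta_2^\omega$. Averaging over $B$ gives

$$E|\hat\eta_2^\omega|^2\ge c\,\{|\phi_1\hat w|^2+E|\hat\nu_2|^2\}.$$

The first term is bounded below on every fixed bounded interval, and (16) covers the remaining frequencies.

We construct $\nu_1,\nu_2$ in four cases. Write $\delta_0$ for the unit mass at zero.

**Case 1: $\gamma>1$.** Take $\nu_2=\delta_0$. By Lemma 1(i), $\nu_1$ has a density bounded in modulus by $Cw$.

**Case 2: $\gamma=\theta=0$.** Here $R-c_*\in\mathcal S^{-1}$. By Plancherel's theorem, $R-c_*=\hat q$ for a real function $q$ with $\langle x\rangle^4q\in L^2$. Take

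$$\nu_2=c_*\delta_0+|q|,\qquad \nu_1=c_*^2\delta_0+c_*(q+|q|)+q*|q|.$$

Peetre's inequality and Cauchy–Schwarz bound the last term in modulus by $Cw$. The other terms are nonnegative, and (15) follows. The Riemann–Lebesgue lemma gives $\hat\nu_2(u)\to c_*$, which proves (16).

**Case 3: $\gamma\le1$, $\theta\le\pi/2$ and $(\gamma,\theta)\ne(0,0)$.** Let $\hat\nu_2(u)=(1+iu)^{-\delta}$. This is a reflected gamma law, or the unit mass when $\delta=0$, and it satisfies (16).

Put $m=\gamma+\delta\in(0,1]$ and $\vartheta=\theta-\pi\delta/2$. If $\delta>0$, then $\vartheta=\pi m/2$. If $\delta=0$, then $0\le\vartheta\le\pi m/2$. In both cases,

$$c_*e^{i\vartheta}=Ae^{i\pi m/2}+A'\qquad\text{for some }A,A'\ge0.$$

By (5) and conjugate symmetry,

$$R(u)(1+iu)^{-\delta}-A(1-iu)^{-m}-A'(1+u^2)^{-m/2}\in\mathcal S^{-m-1}.$$

The two subtracted terms are transforms of positive measures. They are multiples of a gamma law and of the law of a difference of two gamma variables. Lemma 1(i) now gives (15).

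**Case 4: $\gamma\le1$ and $\theta>\pi/2$.** Here $\Lambda=U^{1-\gamma}$ if $\gamma<1$, and $\Lambda=\log U$ if $\gamma=1$. Let $\chi$ be the standard normal density, let $M=\lceil2U/\Lambda\rceil$, and draw $\lambda$ uniformly from $[\Lambda,2\Lambda]$. Let $\nu_2$ have density

$$\chi(x)\Big\{\sum_{|l|<M}\Big(1-\frac{|l|}M\Big)e^{il\lambda x}+1+\cos((\lambda-\Lambda)x)\Big\}.$$

The sum is a Fejér kernel, so $\nu_2\ge0$. The transform of $(1+x^2)\chi(x)$ decays rapidly and $\lambda\ge1$, so $\int(1+x^2)\,d\nu_2\le C$. By Lemma 1(ii), the real function $\nu_1=\mathcal M_R\nu_2$ satisfies

$$|\nu_1|\le Cw\Big\{1+\sum_{l=1}^M(l\Lambda)^{-\gamma}\Big\}\le Cw .$$

Indeed, the sum is $O(U^{1-\gamma}/\Lambda)$ for $\gamma<1$ and $O(\log U/\Lambda)$ for $\gamma=1$. This proves (15).

Since $\hat\chi>0$, the even function $\hat\nu_2$ is a sum of nonnegative terms. Its square is at least the sum of their squares. For $0\le u\le\Lambda$, the cosine term gives

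$$E\hat\nu_2(u)^2\ge\frac1{4\Lambda}\int_0^\Lambda\hat\chi(u-v)^2dv\ge\frac c\Lambda .$$

For $\Lambda\le u\le U$, there are at least $u/(4\Lambda)$ integers $l\in[u/(2\Lambda),u/\Lambda]$. Each of them satisfies $1-l/M\ge1/2$ and $u\in[l\Lambda,2l\Lambda]$, so

$$E\hat\chi(u-l\lambda)^2=\frac1{l\Lambda}\int_{l\Lambda}^{2l\Lambda}\hat\chi(u-v)^2dv\ge\frac cu .$$

Summing over these $l$ gives (16). ∎

### 5.5 Proof of Theorem 3 and of the Upper Bounds in Theorem 1

We use the two-moment approach to permutation tests (Kim et al. 2022).

**Level.** Under $H_0$, the $2n$ triples $(T_{i1},\omega_i,\breve z_i)$ are i.i.d. The $D_i$ are therefore independent and symmetric. It follows that $Q(\mathbf 1),Q(\varsigma^1),\dots,Q(\varsigma^{S-1})$ are exchangeable, so $P(\breve p\le\alpha)\le\alpha$.

**Mean.** Let $\bar D=ED_1$, so that $EQ(\mathbf 1)=\|\bar D\|^2$. The indicator terms in (3) cancel in expectation. Averaging over the errors and labels, and integrating by parts in $x$, gives

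$$\bar D(k,u)=-i\iint b_k(t)e^{iux}g(t)\Delta(t,x)\,dx\,dt .$$

Let $\Pi$ be the orthogonal projection of $L^2([0,1]\times\mathbb R)$ onto the frequencies $k\le J$, $|u|\le U$. Then $\|\bar D\|^2=2\pi\|\Pi(g\Delta)\|^2$, and C.2 gives $\|\Delta-\Pi\Delta\|\le CU^{-s}$.

Since $g\ge c$, we have $\langle\Pi(g\Pi\Delta),\Pi\Delta\rangle\ge c\|\Pi\Delta\|^2$. Together with $g\le C$, this gives

$$\|\Pi(g\Delta)\|\ge c\|\Pi\Delta\|-C\|\Delta-\Pi\Delta\|\ge c\|\Delta\|-CU^{-s}.$$

Thus $\|\bar D\|^2\ge c\,\mathrm{MED}$ once $\mathrm{MED}$ exceeds a large multiple of $U^{-2s}$.

**Second moments.** Let $V,V'$ be independent vectors of the form (3), from either sample. Their inner product is

$$\langle V,V'\rangle=\Big\{\sum_{k\le J}b_k(T)b_k(T')\Big\}\,\mathrm{Re}(I_0+I_1),$$

where $I_0$ and $I_1$ are the integrals over $|u|\le1$ and $1<|u|\le U$. The first factor has second moment at most $CJ$.

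By Theorem 2, $\overline{\phi^\omega}/\Psi$ is uniformly Lipschitz on $[-1,1]$, and it equals one at zero. Hence $|I_0|\le C(1+|\breve z|)(1+|\breve z'|)$, and $E(|I_0|^2\mid T,T')\le C$. Next,

$$I_1=\int_{1<|u|\le U}e^{iu(\breve z-\breve z')}\,\frac{\overline{\phi^\omega(u)}\,\phi^{\omega'}(u)}{u^2\Psi(u)^2}\,du .$$

Given the times and labels, $\breve z-\breve z'$ has a density bounded by $L$. Apply Plancherel's theorem and then average over the independent labels. This gives

$$E(|I_1|^2\mid T,T')\le C\int_1^U\frac{du}{u^4\Psi(u)^2}\le CU^{4\beta_2-3}\Lambda(U)^2,$$

where we used $\Psi(u)\ge cu^{-2\beta_2}/\Lambda(U)$ and $\beta_2>3/4$. By (2), it follows that

$$E\langle D_1,D_2\rangle^2\le v^2:=CJU^{4\beta_2-3}\Lambda(U)^2,\qquad v/n\le CU^{-2s}. \tag{17}$$

**Power.** The operator $E(D_1\otimes D_1)$ has Hilbert–Schmidt norm at most $v$, so $E\langle D_1,\bar D\rangle^2\le v\|\bar D\|^2$. The variance formula for $U$-statistics and the orthogonality of products of signs give

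$$\mathrm{var}\,Q(\mathbf 1)\le C\Big(\frac{v\|\bar D\|^2}n+\frac{v^2}{n^2}\Big),\qquad EQ(\varsigma^l)^2\le\frac{Cv^2}{n^2}.$$

Suppose that $\mathrm{MED}\ge C_1U^{-2s}$ with $C_1$ large. By Chebyshev's inequality, with probability at least $1-\alpha$,

$$Q(\mathbf 1)>\|\bar D\|^2/2>\max_{1\le l<S}Q(\varsigma^l).$$

On this event $\breve p=1/S\le\alpha$. This proves Theorem 3 and the upper bound for $\rho_n^{\rm eq}$.

**Raw data.** Take $U=U_0$ and $J=\lfloor U^{s/r}\rfloor$. For sample $a$, replace the fraction inside the braces in (3) by $e^{iu\tilde z_{i1}}/\phi_a(u)$. The formula for $\bar D$ is unchanged. Since $|\phi_a(u)|\ge c\langle u\rangle^{-\beta_2}$ for both samples, (17) holds with $\Lambda$ replaced by one.

Reject when $Q(\mathbf 1)>C_2v/n$, where $C_2$ is a large constant. Under $H_0$ we have $\bar D=0$, so Chebyshev's inequality gives level $\alpha$ over $\mathcal P$. The variance bound above gives power at least $1-\alpha$ when $\mathrm{MED}\ge CU_0^{-2s}$. This completes the proof of Theorem 1. ∎
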